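# How Permissive Can a Polynomial Safety Net for Waypoint Following Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The verified safety net of Bohrer et al. for waypoint following rejects many states from which the robot could still meet its speed limit. We determine how far any quantifier-free polynomial net for the same model can reduce this conservativeness. The *loss* of a net is the relative extra distance it demands, compared with the best possible speed change along the chosen arc. Assuming exact sensing and arithmetic, we: *i)* prove that every net made of $s$ polynomials of degree $d$ has loss at least $(Csd)^{-(4d+1)(d+1)}$ for an absolute constant $C$, *ii)* construct safe and live nets showing that the optimal loss is $(sd)^{-\Theta(d^2)}$ once $s$ and $d$ exceed absolute constants, *iii)* show that nets of bounded degree in either speed or position reach only an exponent linear in $d$, and *iv)* give a one-line test with loss at most $0.25\%$, whereas the original net has infinite loss.

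## I. Introduction

A runtime safety net accepts or overrules the decisions of an untrusted controller. Its correctness proof shows that accepted decisions are safe, but says nothing about how many safe decisions are overruled. When a verified robot brakes early, the designer would like to know whether a better invariant would help, or whether the monitor's language is the obstacle.

Bohrer, Tan, Mitsch, Sogokon, and Platzer [1] verified a net for a robot that follows a circular arc to a waypoint and must arrive within a speed interval. Their monitor is a Boolean combination of polynomial inequalities, so it can be compiled to verified machine code. It compares the braking distance with a simple underestimate of the remaining distance. Some error is to be expected: braking distance is polynomial in the speed, while distance along an arc is an arctangent of the position.

How small can the error be? Say that a net has *loss* at most $\delta$ if it admits every state in which the remaining distance is at least $1+\delta$ times what is physically needed. We show that, for $s$ and $d$ above absolute constants, the least loss of a net made of $s$ polynomials of degree $d$ is

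$$(sd)^{-\Theta(d^2)}.$$

- The lower bound holds even if the net is tailored to one robot and one nonzero curvature, has arbitrary real coefficients, and is verified by any method.
- The upper bound is attained by nets with rational coefficients that work for all parameter values at once. Their invariants are inductive, and a fallback is always available on the approach.
- For loss $2^{-p}$ with polynomially many inequalities, degree $\Theta(\sqrt{p/\log p})$ is therefore necessary and sufficient. Nets of bounded degree in speed or in position need degree $\Omega(p/\log p)$.

The last bound covers the two obvious ways to improve [1]. A better explicit estimate of the remaining distance leaves the degree in the speed bounded. Replacing the sine and cosine of the braking angle by Taylor or Padé approximants leaves the degree in the position bounded. An optimal net needs high degree in both.

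All results concern the model of [1], with exact sensing, real arithmetic, and a fallback that keeps the chosen arc. We measure the number and degree of the polynomials, not evaluation time. The proofs have not been mechanized.

## II. Related Work

Earlier work constructs sound envelopes or proves that accurate ones exist. To our knowledge, none of it determines the optimal rate at which polynomial envelopes approach a non-polynomial optimum.

### A. Verified Monitors and Control Envelopes

- The net of [1] is synthesized by ModelPlex [2] and compiled by VeriPhy [3]. We keep its model and safety property, and take our fallback from its liveness proof.
- CESAR [4] characterizes optimal control envelopes by hybrid games. It computes quantifier-free envelopes that are optimal in many cases and otherwise safe approximations. Our definition of a net follows its pairing of an invariant with guards. We quantify the best approximation in a case where no quantifier-free envelope is optimal.

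### B. Proofs by Polynomial Approximation

- Platzer and Qian [5] prove that differential dynamic logic is complete for bounded semialgebraic robust safety of polynomial ODEs.
- Qian and Platzer [6] turn Taylor model enclosures into checkable proofs.

These results concern provability. Our lower bound concerns the monitor itself, whatever proof accompanies it.

### C. Approximation of the Exponential Curve

- Coman and Poletsky [7] show that a polynomial of degree $d$ bounded by $1$ on the graph of $e^z$ over the unit disk can reach $\exp(\frac12d^2\log d+O(d^2))$ on the unit bidisk, and no more. So the scale $d^2\log d$ is known for the *values* of polynomials on this curve. Our lower bound is close in spirit. It combines Nazarov's inequality [8] with interpolation across the sheets of the curve, an idea related to the method of [9].
- Our construction starts from the classical Hermite–Padé integral used by Mahler [10]. Borwein [11] and Wielonsky [12] give its asymptotics for a fixed number of exponentials.

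A polynomial that is small on a curve need not change sign close to it. A safety net needs the correct sign on both sides, and control of the slope of the zero set. Our main technical step, Lemma 5, obtains both while the number of exponentials grows with the degree.

## III. Background: Hybrid Programs and Exponential Sums

We use the notation of differential dynamic logic [13]. The program $a:=*$ assigns an arbitrary real, and $?\phi$ discards runs in which $\phi$ fails. The program $\{x'=f\ \&\ \phi\}$ follows an ODE for any duration during which $\phi$ holds. Semicolons compose programs and ${}^*$ repeats them. The formula $[\alpha]\phi$ says that $\phi$ holds after every run of $\alpha$.

We need two classical inequalities. *Bernstein's inequality* says that a trigonometric polynomial $f$ of degree at most $M$ satisfies $\sup|f'|\le M\sup|f|$ on $\mathbb R$.

The *Turán–Nazarov inequality* [8] gives an absolute constant $C_0\ge1$ with the following property. Let $f$ be a linear combination of at most $N$ functions $e^{i\lambda w}$ with real $\lambda$. If $X$ is a bounded interval and $Z\subseteq X$ has measure $|Z|>0$, then

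$$\sup_X|f|\le\left(\frac{C_0|X|}{|Z|}\right)^{N-1}\sup_Z|f|.\tag{1}$$

Inequality (1) also holds for $f(w)=\sum_{j=0}^{M-1}Q_j(w)e^{ijw}$ with polynomials $Q_j$ of degree less than $n$, taking $N=Mn$. To see this, replace the argument of each $Q_j$ by $(e^{i\xi w}-1)/(i\xi)$, apply (1), and let $\xi\to0$.

## IV. Ground Robot Model and Its Ideal Net

We recall the model of [1]. The robot sits at the origin and faces along the positive $x$-axis. A waypoint consists of a position $(x,y)$, a curvature $k$, and speed limits $[v_l,v_h]$. The parameters $A,B,T,\varepsilon$ are the maximum acceleration, maximum braking, maximum cycle time, and goal radius. Throughout, $A,B,T,\varepsilon>0$ and the speed satisfies $v\ge0$. Put

$$q=x^2+y^2-\varepsilon^2,\qquad h=\tfrac12kq-y,\qquad \Delta=\varepsilon^2-h^2.$$

With a guard $G$ in place of the admissibility test of [1], the model is:

$$\begin{aligned}
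\mathsf{plant}&\equiv t:=0;\ \{x'=v(ky-1),\ y'=-vkx,\ v'=a,\ t'=1\ \&\ t\le T\wedge v\ge0\}\\
\mathsf{ctrl}_G&\equiv (x,y,k,v_l,v_h):=*;\ ?\mathsf{Feas};\ a:=*;\ ?G\\
\mathsf{Ann}&\equiv |k|\varepsilon\le1\wedge|h|<\varepsilon\\
\mathsf{Band}&\equiv 0\le v_l<v_h\wedge AT\le v_h-v_l\wedge BT\le v_h-v_l\\
\mathsf{Feas}&\equiv\mathsf{Ann}\wedge\mathsf{Band}\wedge x>0\\
\mathsf{Safe}&\equiv q\le0\rightarrow v\in[v_l,v_h].
\end{aligned}$$

The goal is the region $q\le0$. Call a state *approaching* if $\mathsf{Feas}\wedge q>0$. Write $\sigma$ for the distance driven, so $\sigma'=v$. Since $q'=-2vx$, the plant conserves $h$, and hence $\mathsf{Ann}$.

**Lemma 1 (Distance to the goal).** *In an approaching state, define*

$$D=\frac2{|k|}\arctan\frac{|k|q}{2(x+\sqrt\Delta)}\quad(k\neq0),\qquad D=\frac q{x+\sqrt\Delta}\quad(k=0).\tag{2}$$

*After driving a distance $\sigma<D$, the state is still approaching and (2) has the value $D-\sigma$. At $\sigma=D$ we have $q=0$.*

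*Proof.* If $k=0$, then $q=x^2-\Delta$ and $D=x-\sqrt\Delta$, and $x$ decreases at unit rate in $\sigma$.

Otherwise the reflection $(y,k)\mapsto(-y,-k)$ lets us assume $k>0$. Write

$$x=\rho\sin\chi,\qquad y=1/k-\rho\cos\chi,\qquad \rho>0,\quad 0<\chi<\pi.\tag{3}$$

The plant keeps $\rho$ constant, and $d\chi/d\sigma=-k$. Since $\rho^2=k^{-2}+\varepsilon^2+2h/k$, the condition $|h|<\varepsilon$ is equivalent to $|\rho-1/k|<\varepsilon$. Hence

$$q=\rho^2+k^{-2}-\varepsilon^2-(2\rho/k)\cos\chi$$

is negative at angle $0$ and increases on $[0,\pi]$. It has a unique zero $\chi_0\in(0,\chi)$, which is reached after distance $(\chi-\chi_0)/k$. At that point $y=-h$ and $x=\sqrt\Delta$. Therefore

$$\tan\frac{\chi-\chi_0}2=\frac{\cos\chi_0-\cos\chi}{\sin\chi+\sin\chi_0}=\frac{y+h}{x+\sqrt\Delta}=\frac{kq}{2(x+\sqrt\Delta)}.\qquad\blacksquare$$

We note that $|k|D<\pi$. Also $\chi_0<\pi/2$, because $\rho\cos\chi_0=1/k+h>0$.

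The distance needed to get within the speed limits is

$$\beta(v)=\max\left\{0,\ \frac{v^2-v_h^2}{2B},\ \frac{v_l^2-v^2}{2A}\right\}.$$

Along the plant, $\sigma+\beta(v)$ has derivative $v(1+a/B)$ above the limits, $v$ within them, and $v(1-a/A)$ below them. Thus

$$\sigma+\beta(v)\text{ is nondecreasing whenever }-B\le a\le A.\tag{4}$$

The *fallback* $\mathrm{fb}(v)$ is $-B$ above the limits, $0$ within them, and $A$ below them. It keeps $\sigma+\beta(v)$ constant until the limits are met. By $\mathsf{Band}$, a fallback cycle that starts outside the limits never reaches the opposite limit.

**Definition 1 (Safety net).** A *safety net* is a pair $(I,G)$ of conditions on $x,y,v,k,v_l,v_h,A,B,T,\varepsilon$, where $G$ may also mention $a$, such that:

1. $I\rightarrow\mathsf{Safe}$;
2. $\mathsf{Feas}\wedge G\rightarrow -B\le a\le A\wedge[\mathsf{plant}]I$;
3. $\mathsf{Feas}\wedge I\wedge a=\mathrm{fb}(v)\rightarrow G$.

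Its *loss* is the infimum of all $\delta\ge0$ such that $I$ holds in every approaching state with $(1+\delta)\beta(v)\le D$.

Conditions 1 and 2 give the safety property $I\rightarrow[(\mathsf{ctrl}_G;\mathsf{plant})^*]\mathsf{Safe}$, as in [1]. Condition 3 excludes nets that are safe only because they eventually reject every decision. It also gives liveness.

**Lemma 2 (Liveness).** *Let $(I,G)$ be a safety net. Every approaching state that satisfies $I$ has $\beta(v)\le D$. If $v>0$, repeating full fallback cycles from it reaches the goal within the speed limits.*

*Proof.* There is nothing to show if $v=\beta(v)=0$. Otherwise, keep the waypoint and repeat the fallback. After finitely many cycles the speed is a positive constant, so the robot reaches the goal. Until then each cycle starts in an approaching state, so conditions 2 and 3 preserve $I$. By condition 1, $\beta=0$ on arrival. Then (4) shows that initially $\beta(v)\le D$. $\blacksquare$

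We next reduce the design of a net to that of a distance test. Put $v^+=v+aT$, and for $v\notin[v_l,v_h]$ let $\bar v$ be the nearer limit. Define

$$\mathrm{need}(v,a)=\begin{cases}vT+\frac12aT^2+\beta(v^+)&\text{if }v^+\notin[v_l,v_h],\\[2pt] (\bar v^2-v^2)/(2a)&\text{if }v^+\in[v_l,v_h],\ v\notin[v_l,v_h],\\[2pt] 0&\text{otherwise.}\end{cases}$$

If the robot holds $a$ for a full cycle and then falls back, its speed stays within the limits after this distance.

**Lemma 3 (From tests to nets).** *For each $k$, let $\Gamma_k$ be a function on $[0,\infty)$ such that*

$$b\le\Gamma_k(b)\le(1+\delta)b\quad\text{and}\quad\Gamma_k(b)-b\text{ is nondecreasing}.\tag{5}$$

*Let $F(b)$ be a condition equivalent to $\Gamma_k(b)\le D$ in approaching states. Put*

$$\begin{aligned}
\mathsf{Far}(b)&\equiv b=0\vee(x>0\wedge q>0\wedge F(b)),\\
I&\equiv\mathsf{Ann}\wedge\mathsf{Band}\wedge\mathsf{Far}(\beta(v)),\\
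G&\equiv-B\le a\le A\wedge v^+\ge0\wedge\mathsf{Far}(\mathrm{need}(v,a)).
\end{aligned}$$

*Then $(I,G)$ is a safety net with loss at most $\delta$. In approaching states, $G$ accepts every $a\in[-B,A]$ with $v^+\ge0$ and $(1+\delta)\,\mathrm{need}(v,a)\le D$.*

*Proof.* Condition 1 holds because $q\le0$ and $\mathsf{Far}(\beta(v))$ force $\beta(v)=0$. Condition 3 holds because the fallback has $v^+\ge0$ and $\mathrm{need}(v,\mathrm{fb}(v))=\beta(v)$.

For condition 2, start in $\mathsf{Feas}\wedge G$ and put $b=\mathrm{need}(v,a)$. The plant preserves $\mathsf{Ann}\wedge\mathsf{Band}$, so it suffices to consider a time $t\le T$ at which $b_t=\beta(v(t))>0$. The speed is monotone during the cycle, so one of the first two cases in the definition of need applies. In the first, $b$ is the value of $\sigma+\beta$ at time $T$. In the second, it is the value when the speed reaches $\bar v$, which happens after $t$. In both cases (4) gives $\sigma(t)+b_t\le b$.

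In particular $b>0$, so the initial state is approaching and $\sigma(t)<b\le\Gamma_k(b)\le D$. By Lemma 1, the state at time $t$ is approaching, at distance $D-\sigma(t)$. By (5),

$$\Gamma_k(b_t)\le\Gamma_k(b)-(b-b_t)\le D-\sigma(t).$$

So $I$ holds at time $t$. The remaining claims follow from $\Gamma_k(b)\le(1+\delta)b$. $\blacksquare$

The choice $\Gamma_k(b)=b$ gives an *ideal net* with loss $0$. By Lemma 2, no net admits more approaching states. Loss therefore measures exactly what a net gives up against the optimum.

## V. Formal Bounds on Permissiveness

A condition is *made of* a set of polynomials if it is a Boolean combination of conditions on their signs. Let $L(s,d)$ be the infimum of the losses of safety nets made of at most $s$ real polynomials of total degree at most $d$.

Call an approaching state *doomed* if $v>v_h$ and $\beta(v)>D$. By (4), a robot that continues along its arc from such a state enters the goal too fast, however it brakes.

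**Theorem 1 (Lower bound).** *There is an absolute constant $C$ with the following property. Fix values of $k\ne0$ and $\varepsilon,v_l,v_h,A,B,T$ that satisfy $|k|\varepsilon\le1$ and $\mathsf{Band}$. Let $P$ be made of $s\ge1$ real polynomials in $x,y,v$, each of degree at most $d_p\ge1$ in $(x,y)$ and at most $d_v\ge1$ in $v$. If $P$ is false in all doomed states, then it is also false in some approaching state with $v>v_h$ and $(1+\delta)\beta(v)\le D$, where*

$$\delta=(Csd_v)^{-(4d_p+1)(d_v+1)}.$$

By Lemma 2, the theorem applies to the invariant of any polynomial net. It also applies to a polynomial guard evaluated at $a=-B$, even if the invariant is not polynomial. This is because $\mathsf{Feas}\wedge G$ implies $I$, by condition 2 with duration zero.

**Theorem 2 (Upper bound).** *For all integers $m\ge16$ and $K\ge1$ there is a safety net made of $O(K)$ polynomials, with rational coefficients and degree at most $52m$, whose loss is at most*

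$$\delta=4\left(\frac8{Km}\right)^{8m^2-2}.$$

*In approaching states, its guard accepts every $a\in[-B,A]$ with $v^+\ge0$ and $(1+\delta)\,\mathrm{need}(v,a)\le D$.*

**Corollary 1 (Optimal loss).** *There are absolute constants $c,C,s_0>0$ such that, for all $s\ge s_0$ and $d\ge832$,*

$$(Csd)^{-(4d+1)(d+1)}\le L(s,d)\le(sd)^{-cd^2}.$$

*The lower bound holds for all $s,d\ge1$.*

*Proof.* For the lower bound, take $d_p=d_v=d$ in Theorem 1. For the upper bound, let $s_0K$ bound the number of polynomials in Theorem 2, and take $K=\lfloor s/s_0\rfloor$ and $m=\lfloor d/52\rfloor$. Then $Km/8\ge\max\{2,\,sd/(1664s_0)\}$, which is at least a fixed positive power of $sd$. The loss is at most $(Km/8)^{-7m^2}$. $\blacksquare$

For $s_0\le s\le p^{O(1)}$, the least degree achieving loss $2^{-p}$ is thus $\Theta(\sqrt{p/\log p})$. If $d_p$ or $d_v$ is bounded, Theorem 1 gives loss at least $(Csd)^{-O(d)}$, so the degree must be $\Omega(p/\log p)$.

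### A. Proving the Lower Bound

On one circle (3), the boundary of the doomed states is a helix on which the remaining angle equals the braking angle. A polynomial in the position is periodic in the angle. If it is very small on part of one turn of the helix, it is small on many turns, and interpolation between the turns makes it small off the helix too. This limits how closely its zeros can follow the helix.

**Lemma 4.** *Let $M\ge2$, $n\ge1$, $N=Mn$, and $\delta>0$. Let $Q(w,\psi)=\sum_{j=0}^{M-1}Q_j(w)e^{ij\psi}$ be nonzero, where the $Q_j$ are complex polynomials of degree less than $n$. Then the compact set*

$$Z=\{w\in[0,1]:\ Q(w,\psi)=0\text{ for some real }\psi\text{ with }|\psi-w|\le\delta\}$$

*has measure at most $4\pi C_0\,n\,\delta^{1/(N-1)}$.*

*Proof.* Let $f(w)=Q(w,w)$ and $S=\max_{[0,2\pi n]}|f|$. Fix $\psi\in[0,2\pi)$. By periodicity, the polynomial $Q(\cdot,\psi)$ agrees with $f$ at the $n$ nodes $\psi+2\pi l$, $0\le l<n$.

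For $w\in[0,1]$, put $\xi=(w-\psi)/(2\pi)\in(-1,1)$. The $l$-th Lagrange basis polynomial for these nodes has modulus

$$\prod_{j\ne l}\frac{|\xi-j|}{|l-j|}\le\frac{\prod_{j\neq l}(j+1)}{l!\,(n-1-l)!}=\binom n{l+1}.$$

Hence $|Q(w,\psi)|\le2^nS$ for all $w\in[0,1]$ and all real $\psi$. In particular $S>0$. Bernstein's inequality gives

$$|\partial_\psi Q(w,\psi)|\le(M-1)2^nS\le2^{M+n-2}S\le2^{N-1}S.$$

So $|f|\le2^{N-1}\delta S$ on $Z$. If $|Z|>0$, then (1) yields

$$S\le\left(\frac{2\pi C_0n}{|Z|}\right)^{N-1}2^{N-1}\delta S,$$

which is the claim. $\blacksquare$

*Proof of Theorem 1.* Take $C=16\pi C_0$, and assume $k>0$ by reflection. Fix any $\rho$ with $|\rho-1/k|<\varepsilon$, and let $\chi_0$ be its entry angle from Lemma 1. For $0<w\le1$ and $0<\psi<\pi/2$, consider the state given by (3) with

$$\chi=\chi_0+\psi,\qquad v=\sqrt{v_h^2+2Bw/k}.$$

It is approaching, with $kD=\psi$ and $k\beta(v)=w$. It is doomed exactly when $\psi<w$.

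On this circle, each polynomial of $P$ becomes a function

$$\tilde p(v,\psi)=\sum_{|j|\le d_p}\tilde p_j(v)e^{ij\psi},\qquad\deg \tilde p_j\le d_v.$$

Those that vanish identically have constant sign and can be ignored. For each of the others, $\tilde p(v,\psi)\,\tilde p(-v,\psi)$ is not identically zero and is even in $v$. It is therefore a polynomial of degree at most $d_v$ in $v^2$, and hence in $w$. After multiplication by $e^{2id_p\psi}$, it has the form in Lemma 4 with $M=4d_p+1$ and $n=d_v+1\le2d_v$.

Since $\delta^{1/(N-1)}\le1/(Csd_v)$, each resulting set $Z$ has measure at most $1/(2s)$. Choose $w\in(0,1]$ outside all these sets. Then no polynomial of $P$ changes sign as $\psi$ ranges over the positive values with $|\psi-w|\le\delta$. All these values are below $\pi/2$, as $\delta<1/2$.

So $P$ has a single truth value on these states. Some of them are doomed, so that value is false. In particular $P$ is false at $\psi=w+\delta\ge(1+\delta)w$. $\blacksquare$

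The rejected states are not exceptional. The proof finds them on every circle of the annulus, for at least half of the braking angles $w\in(0,1]$.

### B. Proving the Upper Bound

We need a polynomial in $w,\cos\theta,\sin\theta$ whose sign compares $w$ with $\theta$. Let $\nu$ range over $\pm1,\pm3,\dots,\pm(2m-1)$, and define

$$\omega(\zeta)=\prod_{l=1}^m\left(1-\frac{\zeta^2}{(2l-1)^2}\right),\qquad p_\nu(w)=\operatorname*{Res}_{\zeta=\nu}\frac{e^{iw(\zeta-\nu)}}{\omega(\zeta)^n},$$

$$\Phi(w,\theta)=i\sum_\nu e^{i\nu\theta}p_\nu(w).$$

The $p_\nu$ are Hermite–Padé polynomials [10]. Each is a polynomial in $iw$ of degree less than $n$ with rational coefficients. Since $\omega$ is even, $p_{-\nu}(w)=-\overline{p_\nu(w)}$ for real $w$. Thus

$$\Phi(w,\theta)=-2\sum_{\nu>0}\operatorname{Im}\big(e^{i\nu\theta}p_\nu(w)\big)$$

is real, and $\Phi(0,0)=0$. Multiplying its terms by powers of $\cos^2\theta+\sin^2\theta$, we can write $\Phi$ as a homogeneous form of degree $2m-1$ in $(\cos\theta,\sin\theta)$. Its coefficients lie in $\mathbb Q[w]$ and have degree less than $n$.

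**Lemma 5.** *Let $m\ge1$, $n\ge\max\{64,4m\}$, and $0<r\le2$. Put $N=2mn$ and $\eta=(16r/n)^{N-2}$. There is a $C^1$ function $g$ on $[-r,r]$ with $g(0)=0$ and $|g'-1|\le\eta$ such that, for $|w|\le r$ and $|\theta-w|\le2$,*

$$\Phi(w,\theta)\ge0\iff\theta\ge g(w).$$

*Proof.* Put $\varphi=\theta-w$ and assume $|w|\le r$. We show that $\Phi$ is a positive multiple of $\sin\varphi$ plus a very small remainder.

*Step 1: Factoring out $\sin\varphi$.* Let $Y=mn/(3r)$, so that $Y\ge10m$. Cut the square $|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|\le Y$ along the lines $\operatorname{Re}\zeta=2j$ for $|j|<m$. This gives $2m$ rectangles $\Omega_\nu$, each containing exactly one pole $\nu$. By the residue theorem,

$$\pi\Phi=\frac12\sum_\nu e^{i\nu\varphi}\oint_{\partial\Omega_\nu}\frac{e^{iw\zeta}}{\omega(\zeta)^n}\,d\zeta.$$

The cut at $2j$ is traversed upward with weight $e^{i(2j-1)\varphi}$ and downward with weight $e^{i(2j+1)\varphi}$. The difference of these weights is $-2ie^{2ij\varphi}\sin\varphi$. Therefore

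$$\pi\Phi=H\sin\varphi+R,\qquad H=\sum_{|j|<m}e^{2ij\theta}\int_{-Y}^Y\frac{e^{-wu}}{\omega(2j+iu)^n}\,du,\tag{6}$$

where $R$ is the contribution of the boundary of the square. The terms $j$ and $-j$ of $H$ are conjugate, so $H$ and $R$ are real.

*Step 2: The factor $H$ is positive.* The zeros of $\omega$ are equally spaced, so $\omega(\zeta+2)/\omega(\zeta)=(\zeta+2m+1)/(\zeta-2m+1)$. For $0\le j\le m-2$ this gives

$$\left|\frac{\omega(2j+2+iu)}{\omega(2j+iu)}\right|^2=1+\frac{8m(2j+1)}{(2m-2j-1)^2+u^2}.$$

The right side is always at least $1$, and it is at least $1+2/m$ when $|u|\le1$. Also $(1+2/m)^{n/2}\ge(1+2/m)^{2m}\ge9$. By symmetry in $j$, for $|j|<m$,

$$|\omega(2j+iu)|^{-n}\le\begin{cases}\omega(iu)^{-n}&\text{for all real }u,\\ 9^{-|j|}\,\omega(iu)^{-n}&\text{for }|u|\le1.\end{cases}\tag{7}$$

We also have $1+u^2\le\omega(iu)\le e^{\pi^2u^2/8}$. Since $\sum_{j\ne0}9^{-|j|}=1/4$, the range $|u|\le1$ contributes to $H$ at least

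$$\frac34\int_{-1}^1\cosh(wu)\,\omega(iu)^{-n}\,du\ge\frac34\cdot\frac{2e^{-\pi^2/8}}{\sqrt n}\ge\frac{0.4}{\sqrt n}.$$

For $1\le|u|\le Y$, at least $\min\{m,|u|/3\}$ factors of $\omega(iu)$ are at least $2$, and the others are at least $1$. Hence

$$\frac n2\log\omega(iu)\ge\frac n3\min\{m,|u|/3\}\ge r|u|,$$

where we used $rY=mn/3$ and $n/9\ge r$. It follows that

$$e^{r|u|}\omega(iu)^{-n}\le(1+u^2)^{-n/2}\qquad(1\le|u|\le Y).\tag{8}$$

By (7) and (8), this range contributes at most $(2m-1)\pi2^{-n/2}\le2n2^{-n/2}$ in modulus. As $n\ge64$, we conclude that $H\ge1/n$.

To bound the derivatives, note that $e^{r|u|}\omega(iu)^{-n}\le e^2(1+u^2)^{-2}$ on all of $[-Y,Y]$. Differentiating (6) and using (7) gives

$$|\partial_\theta H|\le4m^2e^2\cdot\frac\pi2\le3n^2,\qquad|\partial_wH|\le2me^2\le3n^2.$$

*Step 3: The remainder $R$ is small.* On the boundary of the square, the integrand is $e^{i\nu\theta}e^{iw(\zeta-\nu)}\omega(\zeta)^{-n}$, where $\nu$ labels the adjacent rectangle. Each factor of $\omega(\zeta)$ there has modulus at least

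$$\frac{Y^2}{4m^2}-1\ge\frac{Y^2}{9m^2}=\left(\frac n{9r}\right)^2.$$

The exponentials have modulus at most $e^{rY}=e^{N/6}$. Since $9e^{1/6}<11$, the integrand has modulus at most $(11r/n)^N$. Differentiation in $\theta$ or $w$ multiplies this bound by at most $2Y$, and the perimeter is $8Y$. Thus

$$|R|,\ |\partial_\theta R|,\ |\partial_wR|\ \le\ 8Y^2\left(\frac{11r}n\right)^N\le\ 7n^2\left(\frac{11r}n\right)^{N-2}=:\tau.$$

Since $N-2\ge2n-2$ and $n\ge64$,

$$40n^4\tau=280n^6(11/16)^{N-2}\,\eta\le\eta\le2^{-126}.\tag{9}$$

*Step 4: The zero set.* If $3n\tau\le|\varphi|\le2$, then $|\sin\varphi|>|\varphi|/3\ge n\tau$. So $|H\sin\varphi|>|R|$, and $\Phi$ has the sign of $\varphi$. If $|\varphi|\le3n\tau$, then (6) and (9) give

$$\pi\,\partial_\theta\Phi\ge\frac{\cos\varphi}n-9n^3\tau-\tau\ge\frac1{2n},$$

$$\pi\,|\partial_\theta\Phi+\partial_w\Phi|\le18n^3\tau+2\tau\le20n^3\tau.$$

For each $w$, therefore, $\Phi$ has exactly one zero $\theta=g(w)$ with $|\varphi|\le2$, and it passes from negative to positive there. By the implicit function theorem, $g$ is $C^1$ and

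$$|g'-1|=\frac{|\partial_\theta\Phi+\partial_w\Phi|}{\partial_\theta\Phi}\le40n^4\tau\le\eta.$$

Finally, $\Phi(0,0)=0$ gives $g(0)=0$. $\blacksquare$

*Proof of Theorem 2.* We join $K$ copies of $g$ into a function satisfying (5), and then express the resulting test by polynomials.

*Joining the pieces.* Apply Lemma 5 with $n=4m$ and $r=2/K$. Then $\eta=(8/(Km))^{8m^2-2}=\delta/4$. Let $\lambda=1/(1-\eta)$ and $\ell=8/(5K)$, so that $\lambda\ell\le r$. Rational points are dense on the unit circle, so there is an angle $\alpha$ with rational sine and cosine such that

$$(1+3\eta)\ell\le\alpha\le(1+4\eta)\ell.$$

Define

$$\gamma(w)=\begin{cases}j\alpha+g\big(\lambda(w-j\ell)\big)&\text{if }j\ell\le w<(j+1)\ell,\ \ 0\le j<K,\\ (1+4\eta)w&\text{if }w\ge8/5.\end{cases}$$

Then $\gamma(0)=0$, and on each bounded piece the slope lies in $[1,1+3\eta]$. By the choice of $\alpha$, all jumps are nonnegative and $\gamma(w)\le(1+4\eta)w$. Hence (5) holds for

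$$\Gamma_k(b)=\frac2{|k|}\,\gamma\!\left(\frac{|k|b}2\right)\quad(k\ne0),\qquad\Gamma_0(b)=b.$$

By Lemma 3, it remains to express $\Gamma_k(b)\le D$ in approaching states, for $b=\beta(v)$ and $b=\mathrm{need}(v,a)$.

*Expressing the test.* Let $k\ne0$, and put $w=|k|b/2$ and $\theta=|k|D/2\in(0,\pi/2)$. The test is $\gamma(w)\le\theta$, which is false for $w\ge8/5$. On piece $j$, both $\theta$ and $j\alpha+\lambda(w-j\ell)$ lie in $[0,2]$. So Lemma 5 shows that the test is equivalent to

$$\Phi\big(\lambda(w-j\ell),\ \theta-j\alpha\big)\ge0.\tag{10}$$

The left side is a form of degree $2m-1$ in $(\cos\theta,\sin\theta)$, with coefficients in $\mathbb Q[w]$ of degree less than $4m$. By (2), the vector $\big(2(x+\sqrt\Delta),\ |k|q\big)$ is a positive multiple of $(\cos\theta,\sin\theta)$. We substitute it, which does not change the sign.

Now split into cases by the signs of $k$ and $a$, and by the positions of $v$ and $v^+$ relative to the limits. In each case with $b\ne0$, the number $b$ is a polynomial of degree at most $4$ divided by $2A$, $2B$, or $2|a|$. Clearing this positive denominator turns (10) into

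$$U+V\sqrt\Delta\ge0$$

for polynomials $U,V$ with rational coefficients. Since $\deg\Delta=6$, we count $\sqrt\Delta$ as having degree $3$. The whole expression then has degree at most $3(2m-1)+5(4m-1)\le26m$. Its sign is determined by the signs of $U$, $V$, and $U^2-V^2\Delta$, which have degree at most $52m$.

For $k=0$ the test is $q-b(x+\sqrt\Delta)\ge0$, which is handled in the same way. Selecting the piece $j$ takes $O(K)$ polynomials of degree at most $5$. The number of other cases is bounded, so the net is made of $O(K)$ polynomials. $\blacksquare$

### C. Sharpness of the Estimates

Lemmas 4 and 5 match more closely than Corollary 1 suggests. In the variables $(2w,2\theta)$, the function $e^{i(2m-1)\theta}\Phi$ has the form in Lemma 4, with $M=2m$ and the same $N$. Let $r\le1/2$ and $n\ge\max\{64,4m\}$. The two lemmas show that the best accuracy with which the zeros of such a function can follow $\theta=w$ over $[0,r]$ is $(\Theta(r/n))^{N-1}$. In these coordinates the exponent is exactly the number of coefficients minus one. The constant-factor gap in Corollary 1 arises in translating to and from the robot's variables.

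## VI. A Low-Degree Monitor

Theorem 2 settles the asymptotic question, but its degrees are too large for an implementation. Lemma 3 also gives a small monitor, from a classical Padé approximant of the tangent.

**Proposition 1.** *Put $\bar b=\frac{401}{400}b$ and $z=k^2\bar b^2/4$. With the test*

$$F(b)\equiv z<\tfrac52\ \wedge\ \bar b\,(105-10z)(x+\sqrt\Delta)\le q\,(105-45z+z^2),$$

*Lemma 3 yields a safety net with loss at most $1/400$.*

*Proof.* Let $g(w)$ be the continuous argument of $(105-45w^2+w^4)+i(105w-10w^3)$ with $g(0)=0$. Differentiation gives

$$g'(w)=1-\frac{w^8}{11025+1575w^2+135w^4+10w^6+w^8}.$$

The fraction increases with $w^2$ and is below $1/401$ at $w^2=5/2$. So $400/401\le g'\le1$ for $w^2\le5/2$.

Put $\Gamma_k(b)=2g(\sqrt z)/|k|$ if $k\ne0$ and $z<5/2$, and $\Gamma_k(b)=\bar b$ otherwise. This function vanishes at $0$, has slope in $[1,401/400]$, and can only jump upward. Hence it satisfies (5) with $\delta=1/400$.

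If $k\ne0$ and $z<5/2$, then by (2), $F(b)$ says that $\sin(|k|D/2-g(\sqrt z))\ge0$. Both angles lie in $[0,2]$, so this is equivalent to $\Gamma_k(b)\le D$. If $k=0$, then $F(b)$ says that $\bar b\le D$. If $z\ge5/2$, both conditions are false, because $|k|\bar b\ge\sqrt{10}>\pi>|k|D$. $\blacksquare$

The square root can be eliminated as in the proof of Theorem 2.

For comparison, whenever $\beta(v)>0$, the invariant of [1] requires

$$(1+|k|\varepsilon)^2\beta(v)+\varepsilon\le\max\{|x|,|y|\}.$$

Its loss is infinite: at $k=0$ and $(x,y)=(\varepsilon,\varepsilon/2)$ we have $D>0$, yet no positive $\beta(v)$ is allowed. The gap also matters away from the goal. Table I evaluates the formulas for a quarter turn, $x=y=1/k$, with the tolerance $\varepsilon=1$ m used in [1].

**Table I.** Largest braking distance admitted at the start of a quarter turn.

| Turn radius | Net of [1] | Proposition 1 | Ideal net |
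|---|---|---|---|
| 2 m | 0.44 m | at least 2.12 m | 2.13 m |
| 10 m | 7.44 m | at least 14.67 m | 14.71 m |
| 50 m | 47.10 m | at least 77.34 m | 77.54 m |

## VII. Conclusions and Lessons

No polynomial safety net for the model of [1] is maximally permissive. Once $s$ and $d$ exceed absolute constants, the unavoidable loss with $s$ polynomials of degree $d$ is $(sd)^{-\Theta(d^2)}$. Almost all the conservativeness of the original net therefore comes from its choice of invariant, and a short test reduces it to a quarter of a percent. Reaching the optimal rate requires leaving the usual template that compares braking distance with an estimate of the remaining distance. Requiring inductiveness, a fallback, and symbolic parameters costs only a constant factor in the exponent, since the lower bound assumes none of them.

The constant in that exponent remains open. A second direction is to mechanize Proposition 1 and measure how much of its advantage survives fixed-precision arithmetic and sensor error.

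## References

[1] B. Bohrer, Y. K. Tan, S. Mitsch, A. Sogokon, and A. Platzer, "A formal safety net for waypoint following in ground robots," *IEEE Robotics and Automation Letters*, 2019. arXiv:1903.05073.

[2] S. Mitsch and A. Platzer, "ModelPlex: Verified runtime validation of verified cyber-physical system models," *Formal Methods in System Design*, vol. 49, 2016.

[3] B. Bohrer, Y. K. Tan, S. Mitsch, M. O. Myreen, and A. Platzer, "VeriPhy: Verified controller executables from verified cyber-physical system models," *PLDI*, 2018.

[4] A. Kabra, J. Laurent, S. Mitsch, and A. Platzer, "CESAR: Control envelope synthesis via angelic refinements," *TACAS*, 2024. arXiv:2311.02833.

[5] A. Platzer and L. Qian, "Differential equation inductive robustness axiomatization," arXiv:2606.18685, 2026.

[6] L. Qian and A. Platzer, "Proof checking continuous reachability," arXiv:2611.25303, 2026.

[7] D. Coman and E. A. Poletsky, "Bernstein–Walsh inequalities and the exponential curve in $\mathbb C^2$," *Proc. Amer. Math. Soc.*, vol. 131, 2003.

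[8] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[9] D. Coman and E. A. Poletsky, "Transcendence measures and algebraic growth of entire functions," *Invent. Math.*, vol. 170, pp. 103–145, 2007.

[10] K. Mahler, "Zur Approximation der Exponentialfunktion und des Logarithmus, I, II," *J. Reine Angew. Math.*, vol. 166, 1932.

[11] P. B. Borwein, "Quadratic Hermite–Padé approximation to the exponential function," *Constr. Approx.*, vol. 2, pp. 291–302, 1986.

[12] F. Wielonsky, "Asymptotics of diagonal Hermite–Padé approximants to $e^z$," *J. Approx. Theory*, vol. 90, pp. 283–298, 1997.

[13] A. Platzer, *Logical Foundations of Cyber-Physical Systems*. Springer, 2018.
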